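# Passivity and Stiffness Limits of Series Damped Elastic Actuation under Motor Speed Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Series damped elastic actuation (SDEA) can passively render springs that are stiffer than its physical spring. This has been proved for motors that never saturate. We determine how much of the advantage survives saturation. We consider a single-degree-of-freedom SDEA whose motor is a motion source confined by a symmetric torque–speed curve. For locally Lipschitz passive springs with forces below the stall force, we give a *necessary and sufficient condition* for passive rendering by some causal controller. With physical stiffness $K$, physical damping $B$ and a constant speed limit $V$, a linear spring $K_e$ can be rendered passively over a stroke $\ell$ if and only if
$$K_e\le K+\tfrac83\sqrt{KBV/\ell}+2BV/\ell .$$
Under the same speed limit, no controller makes the standard spring–damper virtual coupler two-port passive beyond an explicit finite stroke. We construct a nonlinear coupler that is two-port passive for unlimited strokes. It realizes every globally Lipschitz passive spring that meets the one-port condition on the whole line for some speed below $V$.

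## I. Introduction

Series elastic actuation (SEA) places a spring between the motor and the end-effector to obtain robust force control [1], [2]. This spring bounds the stiffness that can be rendered passively [3]–[5]. Mengilli, Caliskan, Orhan and Patoglu [6] showed that a damper in parallel with the spring relaxes the bound. Under velocity-sourced impedance control (VSIC), their SDEA is two-port passive with a virtual coupler that is stiffer than the physical spring.

The extra stiffness comes from motor motion. To appear stiffer than its spring, the device must drive the motor towards the operator while the operator pushes. The analysis in [6] assumes that the motor stays in its linear range. However, the operator chooses the speed of the push and can always outrun the motor. We therefore ask: *which springs can SDEA render passively when its motor has a top speed?*

The operator can push quickly, wait for the motor to build up the full virtual force, and then withdraw slowly. A fast push loses energy in the damper, while a slow push gives the motor time to respond. We find the cheapest push, and we prove that this maneuver is the only obstacle to passivity.

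*Contributions:* For a single-degree-of-freedom SDEA with a saturating motion source, we establish the following results.

- For a symmetric torque–speed curve, we characterize the locally Lipschitz springs below the stall force that some causal controller can render passively. One switching law renders all of them (Theorem 1).
- For a constant speed limit, we put the condition in closed form (Theorem 2). It gives the exact trade-off between stiffness and stroke, and a sharp bound on the energy of a virtual wall.
- For a constant speed limit, we prove that the coupler of [6] loses two-port passivity on long strokes under every controller (Theorem 3).
- For a constant speed limit, we construct a two-port passive coupler for every globally Lipschitz spring that meets the one-port condition on the whole line with a speed margin (Theorem 4). It needs only finite motor accelerations.

*Outline:* Section II reviews related work and Section III lists the tools used. Section IV describes the system. Sections V and VI treat one-port and two-port passivity. Section VII derives performance limits and Section VIII evaluates them. Section IX discusses the results and Section X concludes.

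## II. Related Work

### A. Stiffness Limits of SEA and SDEA

Vallery *et al.* [3] proved that SEA under VSIC cannot passively render a stiffness above that of its spring. Tosun and Patoglu [4] obtained the exact passivity conditions for this architecture. Mengilli *et al.* [6] gave two-port passivity conditions for SDEA under VSIC.

The closest work on arbitrary controllers is by Kenanoglu and Patoglu [5]. They proved that the stiffness bound of SEA holds for every causal controller. They also exhibited linear controllers with which SDEA exceeds it. To our knowledge, no controller-independent characterization has been given for SDEA with a saturating motor.

### B. Saturation and Other Hardware Limits

Saturation of SEA is usually studied through the large-force bandwidth [1], [2], [7], which measures tracking performance. For rigid haptic devices, worst-case operator motions have been used to derive passivity limits due to sampling [8] and quantization [9]. Our necessity proofs follow that approach. Time-domain passivity control [10] alters the displayed force when it observes energy generation, and it has been adapted to actuator limits [11]. Our results show when a departure from the desired spring is unavoidable.

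### C. Virtual Couplers and Storage Functions

Virtual couplers were introduced in [12], and their two-port design was developed in [13]. We use storage functions in the sense of Willems [14]. Obtaining a storage function from an optimal control problem, and a port output from its gradient, are standard ideas [14], [15]. We also use the exchange argument for monotonicity of maximizers [16].

## III. Preliminaries

We write $a_+=\max(a,0)$, and $\operatorname{sat}_a$ denotes clipping to $[-a,a]$. Relations that involve time derivatives hold almost everywhere. Two standard facts are used.

**Fact 1** (Filippov [17]). Let $g(t,f)$ be measurable and nonincreasing in $f\in\mathbb R$, with $|g|\le c(1+|f|)$ on each bounded time interval. Then $\dot f\in[g(t,f+),\,g(t,f-)]$ has a unique forward solution for each initial value.

**Fact 2** (Danskin [18]). Let $a$ and $b$ be continuous on a compact set. Then $P\mapsto\max_z[Pa(z)+b(z)]$ is differentiable wherever the maximizer $z$ is unique, with derivative $a(z)$.

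## IV. System Description

### A. SDEA Plant with a Saturating Motor

Let $x$ and $\theta$ be the positions of the end-effector and the motor, with velocities $v$ and $u$. They are joined by a spring $K>0$ and a damper $B>0$, denoted by $K_f$ and $B_f$ in [6]. The spring force $f$ and the interaction force $F$ satisfy
$$f=K(x-\theta),\qquad F=f+B(v-u),\qquad \dot f=\frac KB(F-f). \tag{1}$$

The motor can advance against a load $F$ at a speed of at most $\nu(F)$:
$$-\nu(F)\le u\le\nu(-F). \tag{2}$$
The torque–speed curve $\nu:\mathbb R\to\mathbb R$ is continuous and nonincreasing, with $\nu(0)>0$ and $\nu(F)+\nu(-F)\ge0$. The *stall force* is $F_s=\sup\{F:\nu(F)>0\}$, which may be infinite. There are two main examples.

- A *constant speed limit* $|u|\le V$ corresponds to $\nu\equiv V$.
- A motor with damping $B_m$, torque limit $\bar\tau$ and negligible inertia has $\nu(F)=(\bar\tau-F)/B_m$.

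Let $\Gamma$ be the inverse of $F\mapsto F-B\nu(F)$. It is increasing and 1-Lipschitz. By (1), the constraint (2) is equivalent to
$$F^-\le F\le F^+,\qquad F^+=\Gamma(f+Bv),\quad F^-=-\Gamma(-f-Bv). \tag{3}$$
This interval is nonempty because $\nu(F)+\nu(-F)\ge0$. We may therefore treat $F$ as the control input.

### B. Simplifying Assumptions

- The inner velocity loop is ideal within (2), and measurements are exact and undelayed.
- The end-effector mass is counted as part of the operator.
- A *motion* is any locally Lipschitz $x(t)$ that starts at a fixed point and stays in a closed interval $I$. The length of $I$, possibly infinite, is the *stroke*.
- A *spring* is a locally Lipschitz function $\phi$ on $I$ with $|\phi|<F_s$, whose potential $U$, defined by $U'=\phi$, is bounded below.
- The force error $e=f-\phi(x)$ is initially zero.

### C. Controllers, Rendering and Passivity

A *controller* assigns to each motion a locally Lipschitz $\theta$ obeying (2), such that $\theta$ on $[0,t]$ depends only on $x$ on $[0,t]$. It may be nonlinear and time-varying, and it may have unlimited memory.

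**Definition 1** (Rendering). A controller *renders* $\phi$ if the following holds for every motion on an interval $[0,t_0]$, every compact interval $J\subset I$ and every $\varepsilon>0$. There are $T,v_0>0$ such that every continuation in $J$ with $|v|\le v_0$ has $|e(t)|\le\varepsilon$ for all $t\ge t_0+T$.

Thus, slow motions must feel the spring once transients have passed. No settling rate is prescribed.

**Definition 2** (Passivity). The controlled device is *passive* if there is a constant $\beta$ such that $\int_0^TFv\,dt\ge-\beta$ for all motions and all $T$.

## V. One-Port Passivity of SDEA under Saturation

We first define the cost of a push. Suppose that the motor opposes the operator fully, so that $u=-\nu(F)$. When the spring force is $s$ and $F>s$, the travel per unit increase in spring force is
$$\xi(s,F)=\frac1K\left(1-\frac{B\nu(F)}{F-s}\right).$$
For $s,f<F_s$ and real $P\le F_s$, define
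$$R(s,P)=\sup_{s<F\le P}(P-F)\,\xi(s,F),\qquad \Psi(f,P)=\int_f^PR(s,P)\,ds,$$
with $R=0$ when $P\le s$ and $\Psi=0$ when $P\le f$. The cost of a push of length $r$ is
$$C(f,r)=\max_{P\le F_s}\,[Pr-\Psi(f,P)]\qquad(r\ge0). \tag{4}$$
For $r<0$, set $C(f,r)=C(-f,-r)$.

Both examples have the form $\nu(F)=V-\gamma F$ with $\gamma\ge0$. In that case, maximizing over $F-s$ gives, for $s\le P$,
$$R(s,P)=\frac1K\Big(\sqrt{(1+\gamma B)(P-s)}-\sqrt{B\nu(s)}\Big)_+^2. \tag{5}$$

The main result rests on three lemmas, which are proved in the Appendix.

**Lemma 1.** *Let $f<F_s$.*

*(a) We have $f<\Gamma(f)<F_s$. The function $R$ is continuous, satisfies $0\le KR(f,P)\le(P-f)_+$, and is positive exactly when $P>\Gamma(f)$.*

*(b) For $r>0$, the maximum in (4) is attained. The maximizers are at least $\Gamma(f)$ and are locally bounded, also as $r\downarrow0$.*

*(c) $C$ is locally Lipschitz on $\{f<F_s,\ r\ge0\}$. Moreover, $C(f,0)=0$ and $C(f,r)/r\to\Gamma(f)$ as $r\downarrow0$.*

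**Lemma 2.** *Let $f<F_s$ and $\Gamma(f)\le P\le F_s$. Suppose that either $F=F^+$, or $v\le0$ and $f\le F\le F^+$. Then*
$$(F-P)v+\frac KB\,R(f,P)\,(F-f)\ge0. \tag{6}$$

**Lemma 3.** *Let $f_0<F_s$ and $r>0$, and suppose that $C(f_0,r)$ has a maximizer $P<F_s$. Then there is a Lipschitz push of length $r$ and finite duration such that, for every initial spring force $f(0)$ and every motor motion obeying (2),*
$$\int Fv\,dt\le C(f_0,r)+r\,(f(0)-f_0)_+ .$$

**Theorem 1.** *Consider the system of Section IV. Some controller renders the spring $\phi$ passively **if and only if***
$$U(y)-U(x)\le C\big(\phi(x),\,y-x\big)\qquad\text{for all }x,y\in I. \tag{7}$$
*When (7) holds, one such controller is*
$$F=\begin{cases}F^+,& e<0<v,\\ F^-,& v<0<e,\\ \text{the point of }[F^-,F^+]\text{ nearest to }\phi(x),&\text{otherwise},\end{cases} \tag{8}$$
*interpreted at $e=0$ as in Fact 1. For every motion, it guarantees*
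$$\int_0^TFv\,dt\ge U(x(T))-U(x(0)). \tag{9}$$

*Proof:* See the Appendix. ∎

The law (8) uses the full motor speed when the force error favors the operator. At other times it tracks the desired force as closely as it can.

For a constant speed limit, define
$$E(r)=\tfrac12Kr^2+\tfrac43\sqrt{KBV}\,|r|^{3/2}+BV|r|. \tag{10}$$
Its derivative for $r>0$ is $E'(r)=(\sqrt{Kr}+\sqrt{BV})^2$.

**Theorem 2.** *Under the constant speed limit $V$, some controller renders the spring $\phi$ passively **if and only if***
$$U(y)-U(x)-\phi(x)(y-x)\le E(y-x)\qquad\text{for all }x,y\in I. \tag{11}$$

*Proof:* By (5) with $\gamma=0$, for $P\ge f$,
$$\Psi(f,P)=\frac1K\int_0^{P-f}\big(\sqrt a-\sqrt{BV}\big)_+^2\,da .$$
For $r>0$, the maximizer in (4) solves $\partial_P\Psi=r$, so it is $P=f+E'(r)$. Hence $\partial_rC=f+E'(r)$ and $C(f,r)=fr+E(r)$. By symmetry, this also holds for $r<0$. Substitution into (7) gives (11). ∎

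*Remark 1.* The cheapest push under a constant speed limit decelerates uniformly:
$$v(t)=\frac{KV}{2B}(T-t),\qquad T=2\sqrt{\frac{Br}{KV}}.$$
During this push, $F\le f(0)+K\big(x-x(0)+Vt\big)+B(v+V)$. Integrating this bound against $v$ gives exactly $f(0)r+E(r)$.

*Remark 2.* Any drive whose speed stays within $V$ is a special case of a controller. Condition (11) is therefore necessary for such a drive, whatever its inertia, delay or sampling rate.

*Remark 3.* For SEA, where $B=0$, a constant-speed push of duration $T$ costs at most $f(0)r+Kr^2/2+KVT|r|/2$. Letting $T\to0$, the necessity proof gives (11) with $E=Kr^2/2$. Adding this inequality to the one with $x$ and $y$ exchanged shows that no slope of $\phi$ exceeds $K$, in agreement with [5].

## VI. Two-Port Passivity of SDEA under Saturation

In this section $\nu\equiv V$. The virtual environment acts at a point $x_e$, which may follow any locally Lipschitz path in $\mathbb R$. Let $v_e=\dot x_e$, let $\delta=x-x_e$ be the coupler deflection, and let $F_e$ be the force applied to the environment. Controllers may now depend causally on both $x$ and $x_e$. The device is *two-port passive* if $\int_0^T(Fv-F_ev_e)\,dt$ has a lower bound that is independent of $x$, $x_e$ and $T$.

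### A. The Spring–Damper Coupler

The coupler in [6] is $F_e=k_{22}\delta+b_{22}\dot\delta$, with $k_{22},b_{22}>0$.

**Theorem 3.** *Under the constant speed limit $V$, no controller makes this coupler two-port passive on a stroke*
$$\ell>\frac{8\,b_{22}KV}{k_{22}^2}. \tag{12}$$

*Proof:* See the Appendix. ∎

This holds even when $k_{22}$ is much smaller than $K$. The coupler passes on forces that the motor has not yet produced at the operator's hand.

### B. A Saturation-Aware Coupler

Let $\phi$ be a spring on $\mathbb R$ with Lipschitz constant $L$. Assume that it satisfies (11) with some speed $V'\in(0,V)$ in place of $V$, and put $\eta=B(V-V')/2$. Here $e=f-\phi(\delta)$, and $e(0)=0$.

With $E$ formed from the true limit $V$, define
$$S(\delta,f)=\max_{r\in\mathbb R}\,[U(\delta+r)-fr-E(r)],\qquad \bar S(\delta,f)=\frac1{2\eta}\int_{-\eta}^{\eta}S(\delta,f+s)\,ds. \tag{13}$$
The coupler force and the motor velocity are
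$$F_e=\partial_\delta\bar S,\qquad u=-\operatorname{sat}_V(q/B),\qquad q=\partial_\delta\bar S+K\,\partial_f\bar S-f. \tag{14}$$

**Theorem 4.** *Under these assumptions, $\bar S$ is continuously differentiable and (14) has the following properties.*

*(a) For all paths $x$ and $x_e$ in $\mathbb R$,*
$$\int_0^T(Fv-F_ev_e)\,dt\ge U(\delta(T))-U(\delta(0)).$$
*In particular, the device is two-port passive.*

*(b) Suppose that $K|v|+L|v-v_e|\le K(V-V')/4$ from some time on. Then, after a finite transient, $F_e=\phi(\delta)$ and $F=F_e+Bv$ exactly.*

*(c) The velocity $u$ is a globally Lipschitz function of $(\delta,f)$. Hence $|\dot u|\le\Lambda(V+|v|+|v_e|)$ for some constant $\Lambda$, and a motor of any inertia can follow (14) with finite torque.*

*Proof:* See the Appendix. ∎

*Remark 4.* If any two-port passive design renders $\phi$ when $x_e\equiv0$, then Theorem 2 forces (11). For globally Lipschitz springs on $\mathbb R$, the step from one-port to two-port passivity therefore costs at most an arbitrarily small speed margin.

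## VII. Performance Analysis

All results in this section assume the constant speed limit $V$.

### A. Spring Rendering

**Corollary 1.** *A linear spring $K_e>0$ can be rendered passively over a stroke $\ell\in(0,\infty]$ **if and only if***
$$K_e\le K+\frac83\sqrt{\frac{KBV}{\ell}}+\frac{2BV}{\ell}. \tag{15}$$

*Proof:* Condition (11) reads $K_e\le2E(r)/r^2$ for $0<r\le\ell$. The right side decreases in $r$. ∎

On an unlimited stroke, SDEA thus has the same bound on linear stiffness as SEA.

### B. Wall Rendering

A *wall* is a spring on $\mathbb R$ with $U=0$ for $x\le0$.

**Corollary 2.** *Every passively renderable wall satisfies $U(x)\le E(x)$ for $x\ge0$. For each $h>0$, some passively renderable wall satisfies $U(x)\ge E((x-h)_+)$ for all $x$.*

*Proof:* The upper bound is (11) with base point $0$.

For the second claim, let $\phi_*=E'$ on $(0,\infty)$ and $\phi_*=0$ elsewhere. Since $E'$ is positive, increasing and concave on $(0,\infty)$,
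$$|\phi_*(y)-\phi_*(x)|\le E'(|y-x|)\qquad(x\ne y).$$
The locally Lipschitz average $\phi_h(x)=h^{-1}\int_{x-h}^x\phi_*$ inherits this bound. Integrating the bound from $x$ to $y$ gives (11). The potential of $\phi_h$ is $h^{-1}\int_{x-h}^xE(s_+)\,ds$, which is at least $E((x-h)_+)$. ∎

Measured by the energy stored at each depth, the limiting hardest wall is therefore
$$\sqrt{\phi_*(x)}=\sqrt{Kx}+\sqrt{BV}\qquad(x>0).$$

### C. Stiff Couplers

Theorem 4 applies to every linear coupler spring with stiffness in $(0,K]$. Higher stiffness is available over a finite range of deflections.

**Corollary 3.** *Let $\Delta>0$ and $\phi(\delta)=K\delta+\Delta\operatorname{sat}_{\ell/2}(\delta)$, so that the stiffness is $K+\Delta$ over a range of length $\ell$. This spring satisfies (11) on $\mathbb R$ **if and only if***
$$(\Delta\ell-BV)_+^3\le6KBV\Delta\ell^2. \tag{16}$$
*If the inequality is strict, Theorem 4 realizes it as a two-port passive coupler.*

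*Proof:* Put $G(r)=E(r)-Kr^2/2$. The worst base point for a forward push is $-\ell/2$, and backward pushes are symmetric. Thus (11) reads
$$\Delta\int_0^r\min(s,\ell)\,ds\le G(r)\qquad(r\ge0).$$
Since $G(r)/r^2$ decreases, it suffices to check $r\ge\ell$. The left side equals $\Delta\ell(r-\ell/2)$ there, and it dominates this affine function elsewhere. The condition is therefore
$$\max_{r\ge0}\,[\Delta\ell r-G(r)]\le\Delta\ell^2/2 .$$
The maximum equals $(\Delta\ell-BV)_+^3/(12KBV)$, which gives (16). A strict inequality persists for some $V'<V$. ∎

## VIII. Numerical Evaluations

We use $K=362$ N·m/rad and $B=0.05$ N·m·s/rad from [6]. The limits (12), (15) and (16) on $\ell$ are all proportional to $V$. Table I therefore lists $\ell/V$, the time that the motor needs to cover $\ell$ at top speed. The first three rows are the optimized two-port passive couplers of [6].

**Table I.** Limits on $\ell/V$, in milliseconds.

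| Stiffness [N·m/rad] | $b_{22}$ [N·m·s/rad] | Linear spring: largest stroke (15) | Spring–damper coupler: upper bound on stroke (12) | Coupler (14): limiting stiff range (16) |
|---|---|---|---|---|
| 367.0 | 0.14 | 5190 | 3.01 | 4370 |
| 408.5 | 0.17 | 63.8 | 2.95 | 53.4 |
| 415.5 | 0.15 | 48.6 | 2.52 | 40.7 |
| 724.0 | – | 1.48 | – | 1.20 |

For illustration, take $V=10$ rad/s and the second row. The spring can be rendered passively over about 0.64 rad and no further. The spring–damper coupler is not two-port passive on strokes above 0.03 rad. The coupler (14) is two-port passive on every stroke and can provide the same stiffness over a deflection range of 0.53 rad.

## IX. Discussion

### A. The Roles of Physical Damping and Motor Speed

Condition (11) depends on $B$ and $V$ only through the product $BV$. For $K_e>K$, solving (15) gives the sizing rule
$$BV\ge K\ell\left(\sqrt{\frac49+\frac{K_e-K}{2K}}-\frac23\right)^2 .$$
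Low physical damping is recommended in [6] to limit impact forces. Halving the damping preserves the set of passively renderable springs if the top speed is doubled.

### B. Limitations

The law (8) may change the motor velocity instantaneously. Theorem 4 avoids this, but it assumes a constant speed limit and a speed margin, and it does not meet a prescribed torque bound. We have not found the exact condition when rotor inertia and a torque limit act together.

Theorem 3 gives only a necessary condition. Loss of two-port passivity removes the stability guarantee, but it does not imply instability with a particular environment. The results have not been tested on hardware.

## X. Conclusion

We have characterized the springs that SDEA can render passively when its motor is a motion source limited by a torque–speed curve. Under a constant speed limit, a linear stiffness above the physical one is available only over the finite stroke given by (15). Under the same limit, the spring–damper coupler loses two-port passivity on long strokes. A coupler derived from the cost of the cheapest push restores it for globally Lipschitz springs that meet the one-port condition with a speed margin.

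## References

[1] G. Pratt and M. Williamson, "Series elastic actuators," *IEEE/RSJ IROS*, 1995.

[2] D. Robinson, J. Pratt, D. Paluska, and G. Pratt, "Series elastic actuator development for a biomimetic walking robot," *IEEE/ASME AIM*, 1999.

[3] H. Vallery *et al.*, "Compliant actuation of rehabilitation robots," *IEEE Robot. Autom. Mag.*, 15(3), 60–69, 2008.

[4] F. E. Tosun and V. Patoglu, "Necessary and sufficient conditions for the passivity of impedance rendering with velocity-sourced series elastic actuation," *IEEE Trans. Robot.*, 36(3), 757–772, 2020.

[5] C. U. Kenanoglu and V. Patoglu, "A fundamental limitation of passive spring rendering with series elastic actuation," *IEEE Trans. Haptics*, 16(4), 456–462, 2023.

[6] U. Mengilli, U. Caliskan, Z. O. Orhan, and V. Patoglu, "Two-port analysis of stability and transparency in series damped elastic actuation," arXiv:2011.00664, 2020.

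[7] I. Tregear, A. Aktas, and F. Rodriguez y Baena, "Investigating the effect of a series elastic actuation retrofit to black-box actuators," arXiv:2605.24127, 2026.

[8] J. E. Colgate and G. Schenkel, "Passivity of a class of sampled-data systems: Application to haptic interfaces," *J. Robotic Systems*, 14(1), 1997.

[9] J. J. Abbott and A. M. Okamura, "Effects of position quantization and sampling rate on virtual-wall passivity," *IEEE Trans. Robot.*, 21(5), 2005.

[10] B. Hannaford and J.-H. Ryu, "Time-domain passivity control of haptic interfaces," *IEEE Trans. Robot. Autom.*, 18(1), 2002.

[11] F. Porcini, A. Filippeschi, M. Solazzi, C. A. Avizzano, and A. Frisoli, "Actuator capabilities aware limitation for TDPA passivity controller action," *IEEE ICRA*, 2024.

[12] J. E. Colgate, M. Stanley, and J. Brown, "Issues in the haptic display of tool use," *IEEE/RSJ IROS*, 1995.

[13] R. J. Adams and B. Hannaford, "Stable haptic interaction with virtual environments," *IEEE Trans. Robot. Autom.*, 15(3), 1999.

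[14] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, 45, 1972.

[15] A. van der Schaft, *$L_2$-Gain and Passivity Techniques in Nonlinear Control*, 3rd ed., Springer, 2017.

[16] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, 26(2), 1978.

[17] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[18] J. M. Danskin, *The Theory of Max-Min*, Springer, 1967.

## Appendix

### Proof of Lemma 1

(a) The increasing map $F\mapsto F-B\nu(F)$ takes a value below $f$ at $F=f$, and it fixes $F_s$ when $F_s$ is finite. Hence $f<\Gamma(f)<F_s$.

For $F>f$, we have $K(F-f)\xi(f,F)=F-B\nu(F)-f$, so $\xi$ has the sign of $F-\Gamma(f)$. Also, $\xi\le1/K$ for $F\le F_s$. Thus $R=0$ for $P\le\Gamma(f)$. For $P>\Gamma(f)$, $R$ is a positive maximum over $[\Gamma(f),P]$ and is at most $(P-\Gamma(f))/K$. This proves the bounds and continuity.

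(b) By (a), $\Psi(f,P)$ is zero for $P\le\Gamma(f)$ and positive for larger $P$. For $r>0$, only $P\ge\Gamma(f)$ can therefore be optimal.

If $F_s$ is finite, the remaining range of $P$ is compact. If $F_s=\infty$, use $\nu(F)\le\nu(f)$ for $F\ge f$. Formula (5) for the constant curve $\nu(f)$ then gives
$$KR(s,P)\ge\big(\sqrt{P-s}-\sqrt{B\nu(f)}\big)_+^2\qquad(f\le s\le P).$$
Hence $\Psi$ grows quadratically in $P$, locally uniformly in $f$. In both cases, maximizers exist and are locally bounded.

(c) Since $\partial_f\Psi=-R$, part (b) shows that $C$ is locally a maximum of uniformly Lipschitz functions. Clearly $C(f,0)=0$.

Let $P_r$ be a maximizer. Comparison with $P=\Gamma(f)$ gives
$$\Gamma(f)\,r\le C(f,r)\le P_r\,r,\qquad \Psi(f,P_r)\le(P_r-\Gamma(f))\,r .$$
As $r\downarrow0$, the second inequality forces $P_r\to\Gamma(f)$. The first then gives the limit. ∎

### Proof of Lemma 2

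Let $D$ denote the left side of (6). First let $F=F^+$, so that $Bv=F-f-B\nu(F)$. There are three cases.

- If $F>P$, then $F>\Gamma(f)$ and so $v>0$. Both terms of $D$ are nonnegative.
- If $f<F\le P$, then $v=\frac KB(F-f)\xi(f,F)$. By the definition of $R$,
$$D=\frac KB(F-f)\big[R(f,P)-(P-F)\xi(f,F)\big]\ge0 .$$
- If $F\le f$, then $\nu(F)>0$ and so $-Bv\ge f-F$. Hence $BD\ge(f-F)(P-F-KR)$, which is nonnegative because $KR\le P-f$.

Now let $v\le0$ and $f\le F\le F^+$. The quantity $D$ is affine in $F$. It equals $(f-P)v\ge0$ at $F=f$, and it is nonnegative at $F=F^+$. It is therefore nonnegative between these points. ∎

### Proof of Lemma 3

*Optimal force profile.* Put $s_1=P-B\nu(P)$, so that $\Gamma(s_1)=P$. By Lemma 1(b), $s_1\ge f_0$. For $f_0\le s<s_1$, choose a maximizer $\hat F(s)\in(\Gamma(s),P)$ of $j(s,F)=(P-F)\xi(s,F)$.

The derivative
$$\partial_sj=-\frac{B(P-F)\nu(F)}{K(F-s)^2}$$
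is strictly increasing in $F\in(s,P]$. Suppose that $s<s'$ have maximizers $F>F'$. Both exceed $s'$, so both are feasible in each problem. Optimality gives
$$j(s',F)-j(s,F)\le j(s',F')-j(s,F'),$$
which contradicts the monotonicity of $\partial_sj$. Thus every choice of $\hat F$ is nondecreasing. It follows that $\hat F$ is measurable and that the maximizer is unique for all but countably many $s$.

*Length of the push.* Fix $P_1\in(P,F_s)$. For $s<s_1$ and $P'\le P_1$,
$$R(s,P')=\max_{\Gamma(s)\le F\le P_1}(P'-F)\,\xi(s,F),$$
because the terms with $F>P'$ are nonpositive. Fact 2 gives $\partial_PR(s,P)=\xi(s,\hat F(s))$ for almost every $s<s_1$. For $s>s_1$, the function $R(s,\cdot)$ vanishes near $P$.

Since $R(s,\cdot)$ is $1/K$-Lipschitz, we may differentiate $\Psi(f_0,P')=\int_{f_0}^{P_1}R(s,P')\,ds$ under the integral. As $P$ is an interior maximizer in (4),
$$r=\partial_P\Psi(f_0,P)=\int_{f_0}^{s_1}\xi(s,\hat F(s))\,ds. \tag{17}$$

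*Construction.* Let $\hat f(t)$ be the inverse of
$$t(s)=\frac BK\int_{f_0}^s\frac{d\sigma}{\hat F(\sigma)-\sigma},\qquad f_0\le s\le s_1 .$$
The denominator lies between $B\nu(P)>0$ and $P-f_0$. The duration is therefore finite, and $\hat f$ is Lipschitz. Prescribe
$$v=\xi(\hat f,\hat F)\,\frac{d\hat f}{dt}=\frac{\hat F-\hat f}{B}-\nu(\hat F)\ge0 .$$
Then $\hat F=\Gamma(\hat f+Bv)$, so $(\hat f,\hat F)$ is the response under full opposition. By (17), the push has length $r$. Its work is
$$\int_{f_0}^{s_1}\hat F\xi\,ds=Pr-\int_{f_0}^{s_1}R(s,P)\,ds=C(f_0,r).$$

*Comparison.* By (3), every admissible response to this push satisfies
$$\dot f\le\frac KB\big[\Gamma(f+Bv)-f\big],$$
with equality for $\hat f$. The right side is nonincreasing in $f$, so $(f-\hat f)_+$ is nonincreasing in time. Since $\Gamma$ is increasing and 1-Lipschitz, $F\le\hat F+(f(0)-f_0)_+$. Multiplying by $v\ge0$ and integrating proves the claim. ∎

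### Proof of Theorem 1

**Necessity.** Suppose that a controller renders $\phi$ and that (7) fails. By symmetry, we may assume that it fails for a forward push from some point $x$. The locally Lipschitz function
$$g(r)=U(x+r)-U(x)-C(\phi(x),r)$$
vanishes at $0$ and is positive somewhere. Hence there is $r>0$, with $y=x+r$ interior to $I$, at which $g(r)>0$ and $g'(r)>0$.

At this point $C$ is differentiable in $r$, and every maximizer $P$ in (4) is a subgradient of $C(\phi(x),\cdot)$. Therefore $P=\partial_rC<\phi(y)<F_s$, and Lemma 3 applies with $f_0=\phi(x)$.

Fix $\varepsilon>0$. The operator moves to $x$, waits until $|e|\le\varepsilon$, and then performs the following cycle.

1. Push to $y$ as in Lemma 3. The work is at most $C(\phi(x),r)+\varepsilon r$.
2. Take $T$ and $v_0$ from Definition 1 for the motion so far and $J=[x,y]$. Hold still for the time $T$, which takes no work.
3. Return to $x$ at the constant speed $\min(v_0,\varepsilon)$. Throughout the return, $|e|\le\varepsilon$.

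Since $F=f+(B/K)\dot f$, the work in Step 3 is at most
$$U(x)-U(y)+\varepsilon r+\frac{B\varepsilon}{K}\big(|\phi(y)-\phi(x)|+2\varepsilon\big).$$
For small $\varepsilon$, the work of the whole cycle is thus at most $-g(r)/2$, whatever the earlier history. The cycle ends at $x$ with $|e|\le\varepsilon$, so it can be repeated. The total work is unbounded below, and the device is not passive.

**Sufficiency.** Assume (7) and apply (8).

*Step 1: The controller is well defined.* Fix $x$ and $v$. Each of $F^+-f$, $F^--f$ and $\phi(x)-f$ is nonincreasing in $f$, and so is their median. The switch in (8) can only lower $F$ as $f$ increases through $\phi(x)$.

Thus the right side of $\dot f=(K/B)(F-f)$ is nonincreasing in $f$, and it has linear growth. Fact 1 gives a unique solution, which therefore depends causally on the motion. The solution respects (3).

*Step 2: The sign of $F-\phi$.* By Lemma 1(a), $\Gamma(\pm\phi)>\pm\phi$. If $e\le0$ and $v\le0$, this gives $F^-\le-\Gamma(-\phi)<\phi$. Hence, for $e<0$,
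$$F=F^+\ \text{ if }v>0,\qquad F=\min(\phi,F^+)\ \text{ if }v\le0. \tag{18}$$
If $e=0$ and $v>0$, then $F^+>\phi$, so both one-sided values of (8) are at least $\phi$. The case $v<0$ is symmetric. Therefore
$$(F-\phi)v\ge0\quad\text{whenever }e=0. \tag{19}$$

*Step 3: Rendering.* On a compact interval $J$, let $L$ be a Lipschitz constant of $\phi$, and put $\nu_0=\min_J\nu(|\phi|)>0$. Suppose that $|v|\le v_0$ and $e<0$. By (18), $F\ge\min(\phi,F^+)$. If $F^+\le\phi$, then
$$F^+-f=Bv+B\nu(F^+)\ge B(\nu_0-v_0).$$
Together with the symmetric case $e>0$, this gives
$$\frac{d|e|}{dt}\le Lv_0-K\min\{|e|/B,\ \nu_0-v_0\}\qquad(e\ne0).$$
For small $v_0$, the right side is below a negative constant whenever $|e|\ge\varepsilon$. Definition 1 follows.

*Step 4: Passivity.* Fix a motion on $[0,T]$ and a compact interval $J\subset I$ that contains its range. Inequality (9) states that $\int_0^T(F-\phi)v\,dt\ge0$. By (19), it suffices to prove this on each maximal time interval on which $e\ne0$.

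By symmetry, consider such an interval with endpoints $t_0<t_1$ and $e<0$. Then $e(t_0)=0$. Define
$$h_y(t)=U(\max(y,x))-U(x)-C\big(f,(y-x)_+\big),\qquad H(t)=\max_{y\in J}h_y(t),$$
where $x=x(t)$ and $f=f(t)$. On this interval, $f\le\max_J\phi<F_s$, so $H$ is Lipschitz by Lemma 1(c). Taking $y=x$ shows that $H\ge0$, and (7) gives $H(t_0)=0$. It is therefore enough to prove
$$\dot H\le(F-\phi)v \tag{20}$$
at almost every interior time. Fix a time at which $x$, $f$ and $H$ are differentiable and (1) and (18) hold.

*Case $H(t)=0$.* Then $\dot H=0$, since $H\ge0$. If $v\le0$, then $F\le\phi$ by (18), and (20) holds.

If $v>0$, then $x$ is not the right endpoint of $J$. Thus $U(x+r)-U(x)\le C(f,r)$ for small $r>0$. Dividing by $r$ and using Lemma 1(c) gives $\phi\le\Gamma(f)\le F^+=F$. Again (20) holds.

*Case $H(t)>0$.* Choose a maximizer $y$, which must exceed $x(t)$. Near $t$, the function $h_y$ is the minimum over $P$ of
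$$h_{y,P}=U(y)-U(x)-P(y-x)+\Psi(f,P).$$
For small $\tau>0$, let $P_\tau$ be optimal at time $t-\tau$. Then
$$H(t)-H(t-\tau)\le h_y(t)-h_y(t-\tau)\le h_{y,P_\tau}(t)-h_{y,P_\tau}(t-\tau).$$
By Lemma 1(b), $P_\tau$ converges along a sequence $\tau\downarrow0$ to some finite $P$ with $\Gamma(f)\le P\le F_s$. Divide by $\tau$ and use the continuity of $\partial_f\Psi=-R$. This gives
$$\dot H\le(P-\phi)v-\frac KB\,R(f,P)\,(F-f).$$
By (18), either $F=F^+$, or $v\le0$ and $f<F=\phi<F^+$. Lemma 2 now gives (20).

This proves (9). Since $U$ is bounded below, the device is passive. ∎

### Proof of Theorem 3

Write $k=k_{22}$ and $b=b_{22}$. We may assume that $\ell$ is finite. The operator first moves to the midpoint of $I$. Let $z$ denote the displacement from this point.

Let $z$ be a periodic trapezoidal wave with zero mean that starts at $0$ and dwells equally long at $\pm\ell/2$. Choose $x_e$ so that $\dot\delta=-kz/(2b)$. Then $\delta$ is also periodic. All integrals below are over one period.

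Since $z$ vanishes at both ends of the period and $\int vz=0$,
$$\int fv=-\int\dot f\,z=K\int uz .$$
Hence, for every controller,
$$\int Fv\le KV\int|z|+B\int\big(v^2+V|v|\big).$$
At the environment port, $v_e=v-\dot\delta$. We also have $\int\delta\dot\delta=\int\dot\delta v=0$ and $\int\delta v=-\int\dot\delta z$. Therefore
$$-\int F_ev_e=\int\big(b\dot\delta^2+k\dot\delta z\big)=-\frac{k^2}{4b}\int z^2 .$$

Keep the ramps of the wave fixed, and let $T_d$ be the total dwell time per period. The energy supplied in each period is at most
$$\text{const}+T_d\left(\frac{KV\ell}{2}-\frac{k^2\ell^2}{16b}\right).$$
Under (12), this is negative for large $T_d$. Repeating the period extracts unlimited energy. ∎

### Proof of Theorem 4

*Step 1: Maximizers.* Put $c=\frac43\sqrt{KB}\,(\sqrt V-\sqrt{V'})>0$. Condition (11) for $V'$ gives
$$U(\delta+r)-fr-E(r)\le U(\delta)-er-2\eta|r|-c|r|^{3/2},$$
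and the left side equals $U(\delta)$ at $r=0$. Hence the maximum in (13) is attained and $S\ge U(\delta)$. Every maximizer $r=r(\delta,f)$ satisfies
$$er\le0,\qquad c\sqrt{|r|}\le|e|,\qquad r=0\ \text{ if }|e|\le2\eta. \tag{21}$$
Thus $S$ is locally Lipschitz. Wherever it is differentiable, $\partial_\delta S=\phi(\delta+r)$ and $\partial_fS=-r$.

*Step 2: Regularity.* Suppose that $f'-f>L|\delta'-\delta|$. The difference between the two objectives in (13) is
$$U(\delta'+r)-U(\delta+r)-(f'-f)r ,$$
which is strictly decreasing in $r$. Hence $r(\delta',f')\le r(\delta,f)$ for any choice of maximizers.

Now take any two points and any $m>L|\delta'-\delta|+|f'-f|$. Both $r(\delta',f'+s)$ and $r(\delta,f+s)$ lie between $r(\delta,f+s+m)$ and $r(\delta,f+s-m)$. The integral of the gap between these bounds telescopes to two intervals of length $2m$. Therefore
$$\frac1{2\eta}\int_{-\eta}^{\eta}\big|r(\delta',f'+s)-r(\delta,f+s)\big|\,ds\le\frac{2m}{\eta}\sup_{|s|\le\eta+m}|r(\delta,f+s)|. \tag{22}$$

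Let a bar denote the average in (13). By (21) and (22), $\bar r$ and $\overline{\phi(\delta+r)}$ are locally Lipschitz, with constants that are uniform where $|e|$ is bounded. The weak gradient of $\bar S$ is the average of the gradient of $S$, so it is continuous. Thus $\bar S$ is continuously differentiable, and
$$F_e=\overline{\phi(\delta+r)},\qquad\partial_f\bar S=-\bar r,\qquad q=\bar Q,\quad\text{where }Q=\phi(\delta+r)-Kr-f .$$

*Step 3: Bounds on $q$.* If $|e|\le\eta$, then $r=0$ throughout the averaging interval. Hence
$$\bar S=U(\delta),\qquad F_e=\phi(\delta),\qquad\bar r=0,\qquad q=-e,\qquad u=e/B. \tag{23}$$

At any point with $e<0$, we have $r\ge0$. If $r>0$, stationarity in (13) gives $Q=BV+2\sqrt{KBVr}$. If $r=0$, the right derivative of the objective is nonpositive, so $Q=-e\le BV$. In both cases,
$$\min(-e,BV)\le Q\le BV+2\sqrt{KBVr}. \tag{24}$$

For $e<-\eta$, the whole averaging interval has negative error. Average (24), using $2\eta\le BV$ and the concavity of the square root. This gives
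$$\bar r\ge0,\qquad \eta\le q\le BV+2\sqrt{KBV\bar r}. \tag{25}$$
The case $e>\eta$ is symmetric.

*Step 4: Part (a).* By (1) and (14),
$$Fv-F_ev_e-\frac{d\bar S}{dt}=Bv^2-(Bu+q)v-K\bar r\,u. \tag{26}$$
If $|e|\le\eta$, the right side equals $Bv^2$ by (23). If $e<-\eta$, there are two cases.

- If $q\le BV$, then $u=-q/B$, and the right side is $Bv^2+K\bar r\,q/B\ge0$.
- If $q>BV$, then $u=-V$, and the right side is $Bv^2-(q-BV)v+KV\bar r$. By (25), this quadratic has a nonpositive discriminant, so it is nonnegative.

The case $e>\eta$ is symmetric. Integrate (26) and use $\bar S\ge U(\delta)$, which holds with equality at $t=0$. This proves (a).

*Step 5: Parts (b) and (c).* For $|e|\ge\eta$, relations (23) and (25) show that $u$ has the sign of $e$ and that $|u|\ge\eta/B$. Under the speed bound in (b),
$$\frac{d|e|}{dt}\le K|v|+L|v-v_e|-\frac{K\eta}{B}\le-\frac{K\eta}{2B}.$$
Hence $|e|\le\eta$ from some finite time on. Then (23) gives $F_e=\phi(\delta)$ and $F=f+Bv-e=F_e+Bv$, which proves (b).

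By (24) and its symmetric counterpart, $u=V\operatorname{sgn}e$ whenever $|e|\ge BV+\eta$. Where $|e|$ is bounded, Step 2 gives a uniform local Lipschitz constant for $u$. Thus $u$ is globally Lipschitz in $(\delta,f)$, and the closed loop has a unique solution. The acceleration bound follows from $|\dot\delta|\le|v|+|v_e|$ and $|\dot f|\le K(|v|+V)$. This proves (c). ∎
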